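# Certifying a Reliable Level Set without a Prior: Exact Asymptotic Cost under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine whose inputs cannot be set exactly is reliable at a setting if it meets its specification there with high probability. Guarantees for active learning of the reliable settings usually require a correct Gaussian process (GP) prior or a known norm bound. We ask for a guarantee that holds for every measurable response function. We assume known continuous input densities, recorded inputs, and Gaussian noise of known variance. If the response crosses the threshold along a regular $C^1$ surface, we prove that the least expected number of tests for accuracy $\epsilon$ and confidence $1-\delta$ is $(C+o(1))\epsilon^{-5}\log(1/\delta)$ as $\epsilon,\delta\to0$. The constant $C$ is the value of an explicit convex design problem. It is positive if the densities are positive and some setting has exactly the required reliability. One algorithm comes arbitrarily close to $C$ whenever its regression surrogate converges uniformly faster than $n^{-1/5}$, and its error guarantee holds for any surrogate. With exactly controllable test inputs, the optimal cost at fixed $\delta$ is only $O(\epsilon^{-2}\log(1/\epsilon))$.

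## 1 Introduction

Before a machine is released, its manufacturer has to state at which settings it can be trusted, and every test supporting that statement is costly. The input that the machine receives usually differs from the chosen setting, both in tests and in service. Iwazaki et al. (2019) formalized this task as *Input Uncertain Reliable Level Set Estimation (IU-rLSE)*. A setting $x$ produces a random input with density $g_x$, and its reliability $p_x$ is the probability that an unknown response $f$ stays below a threshold $h$. The goal is to find the settings with $p_x>\alpha$.

They proved that their algorithm is accurate when $f$ is drawn from the assumed GP prior and that, under further conditions, it stops. This leaves open how many tests are needed, and what can be guaranteed when the prior is wrong.

We treat the two questions together. We require a correct answer for *every* measurable $f$ and determine what this costs. Even a polynomial cost is not obvious. No input is ever visited twice, so the noise cannot be averaged at a point. Without smoothness, it cannot be averaged over neighboring points either.

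Our method uses the GP only to make a prediction, and then checks that prediction. If it lies on the wrong side of $h$ too often, the residuals must be biased or overdispersed. The hardest error to detect is a mean-zero fluctuation of size $\epsilon$ in a band of probability $\epsilon$ around $\{f=h\}$. This raises the residual variance by about $\epsilon^2$, so detection takes $\epsilon^{-4}$ observations in the band and $\epsilon^{-5}$ in total. For continuous input densities and a regular level set, we prove that the optimal cost is $(C(f)+o(1))\epsilon^{-5}\log(1/\delta)$, where

$$
C(f)=\frac{10\,\Gamma(3/4)^8}{\pi^2}\,\sigma^4\,\inf_w\max_{x:\,p_x=\alpha}\left(\int_{\{f=h\}}\frac{g_x^{5/4}}{g_w^{1/4}}\,\frac{d\mathrm{vol}_{d-1}}{|\nabla f|}\right)^4. \tag{1}
$$

Here $\sigma^2$ is the noise variance, and $g_w$ is the input density when settings are drawn from a distribution $w$.

**Related Work.** GP methods for level sets and failure probabilities include Gotovos et al. (2013) and Bect et al. (2012). Later guarantees under uncertain inputs assume a GP prior (Iwazaki et al., 2020; Inatsu, 2025) or a norm bound (Inatsu et al., 2024). Jaber et al. (2026) calibrate a GP for failure probabilities by conformal prediction. Chen and Gao (2025) obtain minimax rates for integrals over upper contour sets of Hölder functions.

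Barber (2020) shows that distribution-free intervals for a binary regression function generally cannot shrink when the covariates have no atoms. Our Lemma D.1 adapts that idea to sequential tests. The fourth-power cost of detecting a small mean-zero perturbation is classical (Li, 1989; Ingster and Suslina, 2003). The closest result we know is by Brennan et al. (2020). They bound the mass of a mixing distribution above a threshold, without covariates or design, and find a fourth-power law for two-point mixtures.

We also use e-values (Ramdas et al., 2023), the intersection–union principle (Berger, 1982), and change-of-measure arguments from sequential design (Chernoff, 1959; Degenne and Koolen, 2019).

**Contribution.**

- We give an IU-rLSE method with a finite-sample guarantee for every measurable response, simultaneously over a continuum of settings. It needs known continuous input densities and Gaussian noise with a known positive lower bound on its variance.
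- For regular level sets and known noise variance, we prove that (1) is the optimal constant among all adaptive procedures with this guarantee. Our method approaches it when its surrogate has uniform error $o(n^{-1/5})$ in fourth mean.
- We show that the fifth power comes from input uncertainty during testing. With exact control the exponent is at most 2, up to a logarithm.

## 2 Preliminaries

Let $\mathcal D=[0,1]^d$, let $f:\mathcal D\to\mathbb R$ be a Borel function, and let the set of settings $\mathcal X$ be a compact metric space. A test at $x\in\mathcal X$ returns the pair

$$
S\sim g_x,\qquad Y=f(S)+\sigma Z,
$$

where $Z\sim\mathcal N(0,1)$ is independent noise. The densities $g_x$ on $\mathcal D$ and the value $\sigma>0$ are known. A *design* is a probability measure $w$ on $\mathcal X$, and $g_w=\int g_x\,w(dx)$. Throughout, we assume:

**(A1)** The map $(x,s)\mapsto g_x(s)$ is continuous, and $g_{w_0}>0$ on $\mathcal D$ for some design $w_0$.

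Write $G=\max_{x,s}g_x(s)$, and let $|\cdot|$ denote the volume of a set. Fix $h\in\mathbb R$ and $\alpha\in(0,1)$, and put

$$
p_x(f)=\int_{\mathcal D}\mathbf 1[f\le h]\,g_x\,ds,\qquad \mathcal H=\{x:p_x(f)>\alpha\}.
$$

A *procedure* chooses settings adaptively, possibly at random. It stops after $T$ tests and returns a partition $(\hat{\mathcal H},\hat{\mathcal L})$ of $\mathcal X$. As in Iwazaki et al. (2019), the loss $e_\alpha(x)$ is $(\alpha-p_x(f))_+$ on $\hat{\mathcal H}$ and $(p_x(f)-\alpha)_+$ on $\hat{\mathcal L}$.

For $\epsilon,\delta\in(0,1)$, a procedure is *$(\epsilon,\delta)$-valid on a class $\mathcal F$* if

$$
\mathrm P_f\big(T<\infty,\ \sup_x e_\alpha(x)>\epsilon\big)\le\delta\quad\text{for all }f\in\mathcal F.
$$

When no class is named, $\mathcal F$ consists of all Borel functions. Let $T^*_{\epsilon,\delta}(f)$ be the infimum of $\mathrm E_fT$ over all $(\epsilon,\delta)$-valid procedures. This infimum includes procedures designed with the particular $f$ in mind.

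### 2.1 Surrogate model

A *surrogate* is any measurable rule that computes a Borel function $m_n$ from $n$ independent tests with settings drawn from $w_0$. The main example is the posterior mean of a GP. The surrogate will affect the cost of our method but not its validity.

## 3 Proposed Method

The method runs in rounds, each of which proposes a classification and tries to verify it. We describe one round with parameters $(\epsilon,\delta)$.

Fix a tolerance $\eta\in(0,1)$. Partition $\mathcal X$ into finitely many Borel cells $\mathcal X_j$, with points $x_j\in\mathcal X_j$ such that $\|g_x-g_{x_j}\|_\infty\le\eta$ on $\mathcal X_j$. Then $\bar g_j=g_{x_j}+\eta$ dominates every $g_x$ in the cell.

### 3.1 Estimation of $\mathcal H$

Run $N=\lceil\epsilon^{-5}\rceil$ tests from $w_0$ and put $m=m_N$. The proposed classification and its margins are

$$
\hat{\mathcal H}=\{x:p_x(m)>\alpha\},\qquad \hat{\mathcal L}=\mathcal X\setminus\hat{\mathcal H},
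$$

$$
\Delta_j=\epsilon+\min\Big\{\epsilon/\eta,\ \inf_{x\in\mathcal X_j}|p_x(m)-\alpha|\Big\}.
$$

To verify the proposal, we need a score that penalizes inputs at which $h$ lies between $m$ and $f$. For $z\ge0$, define $q(z)\in(0,1]$ and $b(z)$ by

$$
z^4q=(1-q)^3,\qquad b=\{q(1-q)\}^{1/4}.
$$

Put $A=\Gamma(3/4)^2/\sqrt\pi\approx0.8472$.

**Lemma 3.1.** *The functions $q,b$ are continuous and satisfy $q+bz=1$, $b^2\le1/2$ and $b^4\le q\le z^{-4}$. Moreover,*

$$
\int_0^\infty q\,dz=A,\qquad\int_0^\infty q^2\,dz=\tfrac35A,\qquad\int_0^\infty b^4\,dz=\tfrac25A.
$$

Take a sign $a\in\{-1,1\}$ and a bandwidth function $\tau>0$ such that $\theta=\tau^4/(2\sigma^4)\le1/2$. Put $u=a(h-m)$. Where $u(s)<0$, set $\ell(s,y)=0$. Elsewhere, evaluate $q,b$ at $z=u/\tau$ and set

$$
v=\frac{\tau^2b^2}{\sigma^2},\qquad
\ell(s,y)=-\frac12\log(1-v)-\frac{\theta}{1-v}\Big(q+\frac{ab\,(y-m(s))}{\tau}\Big)^2. \tag{2}
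$$

This is well defined because $v=\sqrt{2\theta}\,b^2\le1/2$.

**Lemma 3.2.** *Let $Y\sim\mathcal N(f(s),\sigma_*^2)$ with $\sigma_*\ge\sigma$, and put $r=a(f-m)$. Whatever the value of $f(s)$,*

$$
\mathrm E\,e^{\ell(s,Y)}\le\exp\big(-\theta(s)\,\mathbf 1[0\le u(s)\le r(s)]\big).
$$

Both lemmas are proved in Appendix A. The square in (2) is the quadratic majorant behind Cantelli's inequality.

### 3.2 Acquisition function

Let $\mathcal W$ be the set of designs $(1-\eta)w_1+\eta w_0$ with $w_1$ supported on the points $x_j$. For $w\in\mathcal W$, define

$$
\hat\varphi_j(w)=\eta+\frac1\epsilon\int_{\{0\le h-m\le\epsilon\}}\bar g_j^{5/4}g_w^{-1/4}\,ds,\qquad
\hat V(w)=10(A\sigma)^4\max_j\frac{\hat\varphi_j(w)^4}{\Delta_j^5}.
$$

The acquisition function $\hat V$ is convex in $w$. Let $\hat w$ be a measurably chosen minimizer, and abbreviate $\hat V=\hat V(\hat w)$ and $\hat\varphi_j=\hat\varphi_j(\hat w)$. Set

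$$
\tau_j=\frac{\Delta_j}{A\hat\varphi_j}\Big(\frac{\bar g_j}{g_{\hat w}}\Big)^{1/4},\qquad
\kappa_j=\frac{\Delta_j^4}{2(A\sigma\hat\varphi_j)^4},\qquad
\theta_j=\frac{\tau_j^4}{2\sigma^4}=\kappa_j\frac{\bar g_j}{g_{\hat w}}. \tag{3}
$$

Let $\bar\theta=\max_{j,s}\theta_j(s)$, and let $\ell_{j,a}$ be the score (2) with bandwidth $\tau_j$ and sign $a$.

**Algorithm 1.** For $k=0,1,2,\dots$, perform the following round on fresh tests, with $(\epsilon,\delta)$ replaced by $(2^{-k}\epsilon,\,2^{-k-1}\delta)$.

1. Compute $m$ and $(\hat{\mathcal H},\hat{\mathcal L})$ as in Section 3.1.
2. Compute $\hat w$ and (3). If $\bar\theta>1/2$, go to the next round.
3. Run $n=\lceil(1+\eta)\hat V\log(1/\delta)\rceil$ tests with settings drawn independently from $\hat w$.
4. Accept, stop and return $(\hat{\mathcal H},\hat{\mathcal L})$ if, for all $j$ and $a$,

$$
\sum_{t=1}^n\big\{\ell_{j,a}(S_t,Y_t)+(1-\bar\theta)\kappa_j\Delta_j\big\}\ge\log(1/\delta). \tag{4}
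$$

## 4 Theoretical Result

We begin with accuracy, which needs no condition on $f$ or on the surrogate.

**Theorem 4.1.** *Under (A1), Algorithm 1 is $(\epsilon,\delta)$-valid for every surrogate and every $\eta$. This remains true if the Gaussian noise has an unknown variance $\sigma_*^2(s)\ge\sigma^2$.*

Appendix B contains the proof. For the cost we use two conditions on the true response.

**(A2)** The function $f$ is $C^1$ on a neighborhood of $\mathcal D$, its gradient does not vanish on $\Sigma=\{s\in\mathcal D:f(s)=h\}$, and $\mathrm{vol}_{d-1}(\Sigma\cap\partial\mathcal D)=0$.

**(A3)** The surrogate satisfies $n^{4/5}\,\mathrm E_f\|m_n-f\|_\infty^4\to0$.

Here $\mathrm{vol}_{d-1}$ is surface measure, or counting measure if $d=1$. Let $\mu$ be the measure $|\nabla f|^{-1}\mathrm{vol}_{d-1}$ on $\Sigma$. Call $x$ *critical* if $p_x(f)=\alpha$. The constant (1) is

$$
C(f)=10(A\sigma)^4\inf_{w:\,g_w>0}\ \max_{x\text{ critical}}\varphi(x,w)^4,\qquad
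\varphi(x,w)=\int g_x^{5/4}g_w^{-1/4}\,d\mu,
$$

with an empty maximum equal to zero. It is finite, and it is positive exactly when $\int g_x\,d\mu>0$ for some critical $x$. This holds, for example, if the densities are positive, $\mathcal X$ is connected, and $\emptyset\ne\mathcal H\ne\mathcal X$.

In the limits below, $\epsilon$ and $\delta$ may tend to zero at any relative speed.

**Theorem 4.2.** *Assume (A1)–(A3). Algorithm 1 satisfies $\mathrm E_fT\le B\epsilon^{-5}\log(2/\delta)$ with $B$ independent of $(\epsilon,\delta)$, and*

$$
\limsup_{\eta\to0}\ \limsup_{\epsilon,\delta\to0}\ \frac{\epsilon^5\,\mathrm E_fT}{\log(1/\delta)}\le C(f).
$$

**Theorem 4.3.** *Assume (A1), (A2) and $C(f)>0$. Let $\mathcal F$ be uniformly dense in the continuous functions on $\mathcal D$. For any procedures that are $(\epsilon,\delta)$-valid on $\mathcal F$ and any $0<c<C(f)$,*

$$
\mathrm P_f\big(T\le c\,\epsilon^{-5}\log(1/\delta)\big)\to0\qquad(\epsilon,\delta\to0).
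$$

*For fixed $\delta<1/2$, we also have $\liminf_{\epsilon\to0}\epsilon^5\,\mathrm E_fT>0$.*

These are proved in Appendices C and D. The class $\mathcal F$ may be the polynomials, or the reproducing kernel Hilbert space of a Gaussian kernel. Thus smoothness without a quantitative bound does not reduce the leading cost.

The constant rule $m_n\equiv f$ satisfies (A3), so the three theorems give our main conclusion.

**Corollary 4.4.** *Under (A1) and (A2),*

$$
\lim_{\epsilon,\delta\to0}\frac{\epsilon^5\,T^*_{\epsilon,\delta}(f)}{\log(1/\delta)}=C(f).
$$

The next result shows that Algorithm 1 can approach this limit without knowing $f$.

**Proposition 4.5.** *Assume (A1).*

*(a) For each $\beta>d/3$, one surrogate satisfies (A3) for every $f$ of Hölder smoothness $\beta$.*

*(b) Almost every path of a centered GP with Gaussian kernel satisfies (A2), and satisfies (A3) with the posterior mean as surrogate.*

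Finally, we isolate the effect of input uncertainty during testing.

**Proposition 4.6.** *Assume (A1) and (A2). Suppose tests can be run at exactly chosen inputs, while $p_x$ and validity are defined as before. For fixed $\delta$, the optimal expected cost at $f$ is then $O(\epsilon^{-2}\log(1/\epsilon))$.*

Both propositions are proved in Appendix E.

## 5 Example

Let $d=1$, and let $f$ satisfy (A2) with $\Sigma=\{s_0\}$. If $x_0$ is the only critical setting, then

$$
C(f)=10A^4\,\frac{\sigma^4}{f'(s_0)^4}\,\frac{g_{x_0}(s_0)^5}{\max_xg_x(s_0)},\qquad 10A^4\approx5.152 .
$$

The best setting to test is the one most likely to produce an input near $s_0$. This is usually not $x_0$, although $x_0$ is the hardest setting to classify. For normal input errors of fixed variance, neglecting truncation, testing at $x_0$ multiplies the design criterion by $\exp(\Phi^{-1}(\alpha)^2/2)$. The factor is about 3.9 for $\alpha=0.95$ and 118 for $\alpha=0.999$.

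## 6 Conclusion

With known input densities and known Gaussian noise, reliable settings can be certified without trusting a model of the response. For regular level sets we determined the leading cost and the design criterion that governs it.

The constant is asymptotic, and we report no numerical experiments. When $C(f)=0$, as for finite $\mathcal X$ with no critical setting, we show only that the cost has smaller order. Unknown input densities, and the cost of learning when no surrogate satisfies (A3), are not treated.

## References

- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14.
- Bect, J., Ginsbourger, D., Li, L., Picheny, V., and Vazquez, E. (2012). Sequential design of computer experiments for the estimation of a probability of failure. *Statistics and Computing*, 22.
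- Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24.
- Brennan, J., Korlakai Vinayak, R., and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.
- Broadie, M., Du, Y., and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science*, 57.
- Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
- Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30.
- Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7.
- Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013). Active learning for level set estimation. *IJCAI*.
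- Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: a randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.
- Inatsu, Y. et al. (2024). Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. *AISTATS*.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
- Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2019). Bayesian experimental design for finding reliable level set under input uncertainty. arXiv:1910.12043.
- Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2020). Bayesian quadrature optimization for probability threshold robustness measure. arXiv:2006.11986.
- Jaber, E., Chabridon, V., and Mougeot, M. (2026). AK-MCS-C2: active Kriging Monte Carlo simulation method with conformal certification for failure probability estimation. arXiv:2606.20191.
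- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17.
- Ramdas, A., Grünwald, P., Vovk, V., and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*; full version arXiv:0912.3995.

## A Derivation of Proposed Method

**Proof of Lemma 3.1.** The map $z(q)=q^{-1/4}(1-q)^{3/4}$ is a continuous decreasing bijection from $(0,1]$ to $[0,\infty)$, so its inverse is continuous. The defining equation gives $(bz)^4=(1-q)^4$ and $q\le z^{-4}$. Also $b^4=q(1-q)\le\min(q,1/4)$. By the layer-cake formula,

$$
\int q\,dz=\int_0^1z(q)\,dq=\mathrm{Beta}(\tfrac34,\tfrac74)=A,\qquad
\int q^2\,dz=2\,\mathrm{Beta}(\tfrac74,\tfrac74)=\tfrac35A.
$$

Subtracting gives the last integral. ∎

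**Proof of Lemma 3.2.** The case $u<0$ is trivial. Otherwise put $c=q+br/\tau$ and $\rho=v(\sigma_*^2/\sigma^2-1)\ge0$. For $W\sim\mathcal N(c,\varsigma^2)$ and $\lambda\ge0$,

$$
\mathrm Ee^{-\lambda W^2}=(1+2\lambda\varsigma^2)^{-1/2}\exp\{-\lambda c^2/(1+2\lambda\varsigma^2)\}.
$$

Take $\lambda=\theta/(1-v)$ and $\varsigma=b\sigma_*/\tau$, so that $1+2\lambda\varsigma^2=(1+\rho)/(1-v)$. Then

$$
-\log\mathrm Ee^{\ell}=\frac12\log(1+\rho)+\frac{\theta c^2}{1+\rho}\ \ge\ \frac{\rho/2+\theta c^2}{1+\rho}\ \ge\ 0 .
$$

If $r\ge u$, then $c\ge q+bz=1$. Since $\theta\le1/2$, the last fraction is then at least $\theta$. ∎

## B Proof of Theorem 4.1

Consider a round with parameters $(\epsilon,\delta)$ and condition on $m$. Suppose that $\bar\theta\le1/2$ and that the proposal has $e_\alpha(x)>\epsilon$ for some $x\in\mathcal X_j$. Take $a=1$ if $x\in\hat{\mathcal H}$ and $a=-1$ otherwise.

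The set $\Omega=\{0\le u\le r\}$ contains $\{m\le h<f\}$ when $a=1$, and $\{f\le h<m\}$ when $a=-1$. In both cases,

$$
\int_\Omega\bar g_j\,ds\ \ge\ a\{p_x(m)-p_x(f)\}\ >\ |p_x(m)-\alpha|+\epsilon\ \ge\ \Delta_j .
$$

Lemma 3.2, equation (3) and the inequality $e^{-\theta_j}\le1-(1-\bar\theta)\theta_j$ give

$$
\mathrm Ee^{\ell_{j,a}(S,Y)}\le1-(1-\bar\theta)\kappa_j\int_\Omega\bar g_j\,ds\le e^{-(1-\bar\theta)\kappa_j\Delta_j}.
$$

Hence the exponential of the left side of (4) has expectation at most one. By Markov's inequality, (4) holds for this pair $(j,a)$ with probability at most $\delta$. The pair is determined by $m$ and $f$, so no union bound over cells is needed.

Round $k$ therefore accepts a proposal with loss above $2^{-k}\epsilon$ with probability at most $2^{-k-1}\delta$. Summing over $k$ proves the theorem. ∎

## C Proof of Theorem 4.2

From now on, $B$ denotes a constant that may change between lines and does not depend on $\epsilon$, $\delta$ or sample sizes.

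### C.1 Preparation of the proof

**Lemma C.1.** *Assume (A2). There is $M>0$ such that*

$$
|\{|f-h|\le y\}|\le My\quad\text{for all }y\ge0. \tag{5}
$$

*Furthermore, along a sequence $\epsilon\to0$, suppose that $\|m-f\|_\infty=o(\epsilon)$. Suppose also that $\psi_\epsilon\to\psi$ and $\zeta_\epsilon\to\zeta$ uniformly, with $\psi,\zeta$ continuous and $\zeta>0$. Let $F$ vanish on $(-\infty,0)$, have finitely many discontinuities, and satisfy $|F(z)|\le B/(1+z^2)$. Then, for $a=\pm1$,*

$$
\frac1\epsilon\int_{\mathcal D}\psi_\epsilon\,F\Big(\frac{a(h-m)}{\epsilon\zeta_\epsilon}\Big)ds\ \to\ \int_0^\infty F\,dz\int\psi\zeta\,d\mu .
$$

*Proof.* For $y$ near $h$, let $\mu_y=|\nabla f|^{-1}\mathrm{vol}_{d-1}$ on $\{f=y\}\cap\mathcal D$. By the implicit function theorem, finitely many boxes cover $\Sigma$ in which the level sets are graphs varying continuously in $C^1$ with $y$. By (A2), the indicator of $\mathcal D$ is continuous at almost every point of the limiting graphs. A partition of unity and dominated convergence give $\mu_y\to\mu$ weakly as $y\to h$.

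The coarea formula $ds=\mu_y(ds)\,dy$ now gives (5) for small $y$. Enlarging $M$ covers all $y$. The formula also shows that the image of $\epsilon^{-1}ds$ under

$$
s\mapsto\big(s,\ a(h-f(s))/(\epsilon\zeta(s))\big)
$$

converges vaguely to $\zeta\,d\mu\otimes dz$.

Replacing $(f,\zeta)$ by $(m,\zeta_\epsilon)$ moves the second coordinate $z$ by $o(1)(1+|z|)$, uniformly, and so preserves this convergence. The limit gives no mass to the discontinuities of $F$. By (5), the image measures give mass at most $BR$ to $\{|z|\le R\}$ for every $R\ge1$. Summing over dyadic ranges, $\{|z|>R\}$ contributes $O(1/R)$ to the integral. Let $\epsilon\to0$ and then $R\to\infty$. ∎

Put $\varphi_j(w)=\eta+\int\bar g_j^{5/4}g_w^{-1/4}d\mu$. Let $\omega_j=1$ if the closure of $\mathcal X_j$ contains a critical setting, and $\omega_j=\eta^5$ otherwise. Define

$$
C_\eta=10(A\sigma)^4\min_{w\in\mathcal W}\max_j\omega_j\varphi_j(w)^4 .
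$$

**Lemma C.2.** *Assume (A1) and (A2), and fix $\eta$. Consider rounds with $\epsilon,\delta\to0$ and deterministic functions $m$ satisfying $\|m-f\|_\infty=o(\epsilon)$. Then $\limsup\epsilon^5\hat V\le C_\eta$, and the probability of acceptance tends to one.*

*Proof.* By (5), $p_x(m)\to p_x(f)$ uniformly in $x$. Since $p_x(f)$ is continuous in $x$, eventually $\Delta_j\ge\epsilon/\eta$ whenever $\omega_j=\eta^5$. In all cells $\Delta_j\ge\epsilon$. Lemma C.1 gives $\hat\varphi_j(w)\to\varphi_j(w)$ for each $w\in\mathcal W$. This proves the first claim.

For the second claim, compactness lets us pass to a subsequence on which $\hat w\to w$ and every $\Delta_j/\epsilon$ converges in $[1,1+1/\eta]$. Then $\hat\varphi_j\to\varphi_j(w)\ge\eta$, and $\tau_j/\epsilon$ converges uniformly to a positive continuous function. In particular, $\bar\theta=O(\epsilon^4)$ and $v=O(\epsilon^2)$.

Fix $(j,a)$ and drop these indices. Where $u\ge0$, put $c=q+br/\tau$. Since $r/\tau\to0$ uniformly, $c^2=q^2+o(1)(q^2+b^2)$. Using $v^2=2\theta b^4$, we get

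$$
\mathrm E[\ell\mid S=s]=-\frac12\log(1-v)-\frac{v/2+\theta c^2}{1-v}
=-(1+O(\epsilon^2))\,\theta\,\Big(c^2+\frac{b^4}2\Big).
$$

Now $\theta g_{\hat w}=\kappa\bar g$ and $\int(q^2+b^4/2)\,dz=4A/5$. Lemma C.1 and (3) therefore give

$$
\frac{\mathrm E\ell}{\kappa\Delta}\to-\frac45\cdot\frac{\varphi_j(w)-\eta}{\varphi_j(w)}\ge-\frac45 .
$$

Each summand in (4) thus has mean at least $(1-o(1))\kappa\Delta/5\ge(1-o(1))/\hat V$. The whole sum eventually has mean at least $(1+\eta/2)\log(1/\delta)$.

Where $u\ge0$, we also have

$$
\mathrm{Var}(\ell\mid S=s)=\frac{\theta^2}{(1-v)^2}\Big(\frac{4c^2b^2\sigma^2}{\tau^2}+\frac{2b^4\sigma^4}{\tau^4}\Big)\le B(\epsilon^6+\epsilon^4b^4).
$$

The conditional mean is $O(\epsilon^4)$, so Lemma C.1 gives $\mathrm E\ell^2=O(\epsilon^5)$. The sum in (4) therefore has variance $O(n\epsilon^5)=O(\log(1/\delta))$. By Chebyshev's inequality, (4) fails with probability $O(1/\log(1/\delta))$. There are only finitely many pairs $(j,a)$. ∎

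### C.2 Proof of Theorem 4.2

*One round.* Put $R=\|m-f\|_\infty/\epsilon$. By (A3), $\mathrm ER^4\to0$ as $\epsilon\to0$. By (5),

$$
\epsilon^5\hat V\le B\min(1+R,\,1/\epsilon)^4. \tag{6}
$$

Lemma C.2 holds along every admissible sequence. So for each $\gamma>0$ there is $\gamma'>0$ with the following property. If $\epsilon,\delta,R\le\gamma'$, then $\epsilon^5\hat V\le C_\eta+\gamma$ and the conditional probability of acceptance is at least $1-\gamma$.

Since $\mathrm E[(1+R)^4;R>\gamma']\to0$, a round fails to accept with probability $o(1)$ as $\epsilon,\delta\to0$. Its expected cost, including the first $N$ tests, is at most

$$
\{(1+\eta)C_\eta+o(1)\}\,\epsilon^{-5}\log(1/\delta). \tag{7}
$$

By (6), this cost is also at most $B\epsilon^{-5}\log(1/\delta)$ for all $\epsilon<1$ and $\delta\le1/2$.

*All rounds.* The rounds are independent. Round $k$ has expected cost at most $B\,32^k\epsilon^{-5}\log(2^{k+1}/\delta)$, and both of its parameters are at most $2^{-k}$. Hence there is $k_0$, independent of $(\epsilon,\delta)$, beyond which each round fails with probability at most $1/64$. Summing gives the first assertion.

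As $\epsilon,\delta\to0$, the supremum $\bar\pi$ of the failure probabilities tends to zero. Round $k$ is reached with probability at most $\bar\pi^k$, so rounds $k\ge1$ contribute $o(\epsilon^{-5}\log(1/\delta))$. Thus (7) also bounds $\mathrm E_fT$.

*The limit $\eta\to0$.* Fix $w$ with $g_w>0$. Move the mass of each cell to $x_j$ and mix with $w_0$, obtaining $w'\in\mathcal W$ with $\|g_{w'}-g_w\|_\infty=O(\eta)$. All $\varphi_j(w')$ are then bounded as $\eta\to0$. If a critical $x$ lies in the closure of $\mathcal X_j$, then $\|\bar g_j-g_x\|_\infty\le2\eta$, so $\varphi_j(w')\le\varphi(x,w)+O(\eta)$ uniformly in $j$. Taking the infimum over $w$ gives $\limsup_{\eta\to0}C_\eta\le C(f)$. ∎

## D Proof of Theorem 4.3

### D.1 Preparation of the proof

We let every procedure continue with arbitrary tests after it stops. The first lemma shows that, because inputs never repeat, validity extends to responses that are redrawn at each test.

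**Lemma D.1.** *Let $\tilde f:\mathcal D\times[0,1]\to\mathbb R$ be bounded and Borel, with $\tilde f\ne h$ almost everywhere. Let $\mathrm Q$ be the law of the experiment when $Y_t=\tilde f(S_t,U_t)+\sigma Z_t$, with independent uniform $U_t$. Put $\tilde p_x=\int_0^1p_x(\tilde f(\cdot,y))\,dy$. For a procedure that is $(\epsilon,\delta)$-valid on $\mathcal F$,*

$$
\tilde p_x<\alpha-\epsilon\ \Longrightarrow\ \mathrm Q(T\le n,\ x\in\hat{\mathcal H})\le\delta .
$$

*The same holds for $\hat{\mathcal L}$ when $\tilde p_x>\alpha+\epsilon$.*

*Proof.* The two cases have the same proof. Let $E=\{T\le n,\ x\in\hat{\mathcal H}\}$.

First let $f_*$ be bounded and Borel, with $f_*\ne h$ almost everywhere and $p_x(f_*)<\alpha-\epsilon$. Choose $f_i\in\mathcal F$ converging to $f_*$ almost everywhere. Then $p_x(f_i)\to p_x(f_*)$. The total variation distance between the laws of $n$ tests is at most $nG\int\min(1,|f_i-f_*|/\sigma)\,ds\to0$. Hence $\mathrm P_{f_*}(E)\le\delta$.

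Now split $\mathcal D$ into cubes of volume $\nu$. Draw one independent uniform $U_J$ for each cube $J$, and put $f_*(s)=\tilde f(s,U_J)$ on $J$. Almost surely, $f_*\ne h$ almost everywhere. The variable $p_x(f_*)$ has mean $\tilde p_x$ and variance at most $G\nu$. So the average of $\mathrm P_{f_*}(E)$ is at most $\delta+o(1)$ as $\nu\to0$.

The averaged experiment can be coupled with $\mathrm Q$ until two inputs fall in the same cube. Within $n$ tests this has probability at most $n^2G\nu$, however the settings are chosen. Let $\nu\to0$. ∎

We next build the least favorable alternatives. Fix a continuous $\zeta>0$, a sign $a$ and a number $R>1$. Put $u=a(h-f)$ and $z=u/(\epsilon\zeta)$. Where $1/R\le z\le R$, let $\tilde f=f+a\xi$, with

$$
\xi=(1+1/R)\,u\cdot\begin{cases}1&\text{with probability }q(z),\\-q(z)/(1-q(z))&\text{otherwise.}\end{cases}
$$

Elsewhere let $\tilde f=f$. Write $\Lambda$ for the likelihood ratio of one test under $\tilde f$ against $f$, and define

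$$
K(x,\zeta)=\frac{A}{10\sigma^4}\int\zeta^5g_x\,d\mu .
$$

**Lemma D.2.** *As $\epsilon\to0$, uniformly in $x\in\mathcal X$,*

$$
\tilde p_x=p_x(f)-a\epsilon\Big(\int_{1/R}^Rq\,dz\int\zeta g_x\,d\mu+o(1)\Big),
$$

*and a test at $x$ satisfies*

$$
\mathrm E_f[-\log\Lambda]\le\epsilon^5\{(1+1/R)^4K(x,\zeta)+o(1)\},\qquad\mathrm E_f\log^2\Lambda\le B\epsilon^5 .
$$

*Proof.* The first value of $\xi$ takes the response strictly across $h$, and the second moves it away from $h$. Lemma C.1 gives the formula for $\tilde p_x$.

At an input in the band, $\mathrm E\xi=0$ and $|\xi|\le B\epsilon$. Moreover,

$$
(\mathrm E\xi^2)^2=(1+1/R)^4\frac{u^4q^2}{(1-q)^2}=(1+1/R)^4\epsilon^4\zeta^4b^4 .
$$

We have $\Lambda=\mathrm E_\xi\exp(a\xi Z/\sigma-\xi^2/(2\sigma^2))$, so $\Lambda\ge1-B\epsilon^2$ by Jensen's inequality. With $\xi'$ an independent copy of $\xi$,

$$
\mathrm E_Z\Lambda=1,\qquad\mathrm E_Z(\Lambda-1)^2=\mathrm Ee^{\xi\xi'/\sigma^2}-1=\frac{(\mathrm E\xi^2)^2}{2\sigma^4}+O(\epsilon^6).
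$$

Apply the inequalities

$$
\Lambda-1-\log\Lambda\le\frac{(\Lambda-1)^2}{2\min(1,\Lambda)},\qquad|\log\Lambda|\le\frac{|\Lambda-1|}{\min(1,\Lambda)},
$$

and integrate against $g_x$, using Lemma C.1 and $\int b^4dz=2A/5$. The estimates are uniform in $x$ because $\mathcal X$ is compact and Lemma C.1 allows $\psi_\epsilon$ to vary. ∎

The last lemma selects finitely many alternatives against which no setting is too informative on average.

**Lemma D.3.** *Let $V>1/C(f)$. There are critical settings $x^1,\dots,x^I$, positive continuous functions $\zeta_i$, and probability weights $\lambda_i$ such that*

$$
A\int\zeta_i\,g_{x^i}\,d\mu>1\ \text{ for all }i,\qquad\max_{x\in\mathcal X}\sum_i\lambda_iK(x,\zeta_i)<V .
$$

*Proof.* Choose $\gamma\in(0,1)$ with $(1-\gamma)C(f)V>1$. Given any design $w$, put $w'=(1-\gamma)w+\gamma w_0$. Some critical $x$ satisfies $10(A\sigma)^4\varphi^4\ge C(f)$, where $\varphi=\varphi(x,w')$.

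The function $\zeta=(g_x/g_{w'})^{1/4}/(A\varphi)$ satisfies $A\int\zeta g_x\,d\mu=1$ and

$$
\int K(\cdot,\zeta)\,dw\le\frac1{1-\gamma}\int K(\cdot,\zeta)\,dw'=\frac1{(1-\gamma)\,10(A\sigma)^4\varphi^4}<V .
$$

Adding a small constant to $\zeta$ makes it positive, gives $A\int\zeta g_x\,d\mu>1$, and preserves $\int K(\cdot,\zeta)\,dw<V$.

The sets $\{w:\int K(\cdot,\zeta)\,dw<V\}$ obtained in this way are weakly open and cover the compact space of designs. Take a finite subcover, given by pairs $(x^i,\zeta_i)$. The compact convex set of vectors $(\int K(\cdot,\zeta_i)\,dw)_{i\le I}$ is disjoint from $[V,\infty)^I$. A strictly separating hyperplane has nonnegative coefficients, and normalizing them gives $\lambda$. ∎

### D.2 Proof of Theorem 4.3

Choose $V>1/C(f)$ and $\gamma>0$ with $cV=1-2\gamma$, and apply Lemma D.3. Fix $R$ so large that

$$
\int_{1/R}^Rq\,dz\int\zeta_ig_{x^i}\,d\mu>1\ \text{ for all }i,\qquad(1+1/R)^4\max_x\sum_i\lambda_iK(x,\zeta_i)<V .
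$$

Put $L=\log(1/\delta)$ and $n=\lfloor c\epsilon^{-5}L\rfloor$. Let $\mathrm Q_{i,a}$ be the alternative built from $(\zeta_i,a,R)$, and let $L_{i,a}=\log(d\mathrm P_f/d\mathrm Q_{i,a})$ on the first $n$ tests. Define

$$
E_{i,1}=\{T\le n,\ x^i\in\hat{\mathcal H}\},\qquad E_{i,-1}=\{T\le n,\ x^i\in\hat{\mathcal L}\}.
$$

For small $\epsilon$, Lemmas D.1 and D.2 give $\mathrm Q_{i,a}(E_{i,a})\le\delta$. Changing measure,

$$
\mathrm P_f\big(E_{i,a},\ L_{i,a}\le(1-\gamma)L\big)\le e^{(1-\gamma)L}\delta=\delta^\gamma .
$$

On $\{T\le n\}$ each $x^i$ receives a label. So outside an event of probability $2I\delta^\gamma$, stopping by time $n$ implies

$$
\sum_i\lambda_iL_{i,a_i}>(1-\gamma)L\quad\text{for some }(a_i)\in\{-1,1\}^I. \tag{8}
$$

Fix the signs. By Lemma D.2, for small $\epsilon$ each test adds to this sum a term with conditional mean at most $V\epsilon^5$ and conditional second moment at most $B\epsilon^5$. This holds whichever setting is chosen. The conditional means total at most $(1-2\gamma)L$. Chebyshev's inequality for the remaining martingale bounds the probability of (8), for these signs, by $Bn\epsilon^5/(\gamma L)^2$. Hence

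$$
\mathrm P_f(T\le n)\le2I\delta^\gamma+\frac{2^IB}{\gamma^2L}\to0 .
$$

For fixed $\delta<1/2$, use only $i=1$ and an arbitrary $n$. Pinsker's inequality and Lemma D.2 give

$$
\mathrm P_f(T\le n)=\sum_a\mathrm P_f(E_{1,a})\le2\delta+B\sqrt{n\epsilon^5}.
$$

The right side is bounded away from one when $n$ is a small multiple of $\epsilon^{-5}$. This proves the last assertion. ∎

## E Proofs of Propositions 4.5 and 4.6

**Proof of Proposition 4.5(a).** Split $\mathcal D$ into $J^d$ equal cubes, where $J=\lfloor n^{1/(2\beta+d)}\rfloor$. On each cube take the orthonormal tensor Legendre polynomials $\phi$ of coordinate degree at most $\lceil\beta\rceil$. Set

$$
m_n=\sum_\phi\hat c_\phi\,\phi,\qquad\hat c_\phi=\frac1n\sum_{t=1}^n\frac{Y_t\,\phi(S_t)}{g_{w_0}(S_t)} .
$$

Then $\mathrm Em_n$ is the orthogonal projection of $f$, and Taylor's theorem gives $\|\mathrm Em_n-f\|_\infty\le BJ^{-\beta}$.

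We have $\|\phi\|_\infty\le BJ^{d/2}$ and $J^d\le n$. Rosenthal's inequality therefore gives $\mathrm E|\hat c_\phi-\mathrm E\hat c_\phi|^p\le B_p\,n^{-p/2}$ for every $p\ge4$. Bounding a maximum of $p$th powers by their sum,

$$
(\mathrm E\|m_n-f\|_\infty^4)^{1/4}\le B_p\big(J^{-\beta}+J^{d/2+d/p}n^{-1/2}\big).
$$

Since $\beta/(2\beta+d)>1/5$, this is $o(n^{-1/5})$ for large $p$. ∎

**Proof of Proposition 4.5(b).** The paths are smooth. Bulinskaya's lemma states that a $C^1$ random map from $\mathbb R^d$ to $\mathbb R^{d+1}$, whose values have uniformly bounded densities, almost surely misses any given point (Azaïs and Wschebor, 2009, Proposition 6.11). Apply it to $(f,\nabla f)$ and $(h,0)$. Fubini's theorem gives the boundary condition, so (A2) holds almost surely.

Let $\sigma_n^2(s)$ be the posterior variance, and put $W_n=\int\sigma_n^2\,g_{w_0}\,ds$. For any inputs, $\sum_{t\le n}\sigma_{t-1}^2(s_t)=O(\log^{d+1}n)$ (Srinivas et al., 2010, proof of Lemma 5.4, and Theorem 5). Since $W_n$ is nonincreasing, $\mathrm EW_n=O(n^{-1}\log^{d+1}n)$. The two halves of the sample give independent upper bounds on $W_n$, so $\mathrm EW_n^2\le(\mathrm EW_{\lfloor n/2\rfloor})^2$.

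Given the inputs, $e_n=m_n-f$ is a centered Gaussian process. Averaging also over the prior,

$$
\mathrm E\|e_n\|_{L^2}^4\le B\,\mathrm EW_n^2=O(n^{-2}\log^{2d+2}n).
$$

For every Sobolev norm, Jensen's inequality gives $\mathrm E\|e_n\|_{H^k}^4\le16\,\mathrm E\|f\|_{H^k}^4<\infty$. Take $k>10d$ in the Gagliardo–Nirenberg inequality

$$
\|e_n\|_\infty\le B\|e_n\|_{L^2}^{1-d/(2k)}\|e_n\|_{H^k}^{d/(2k)}.
$$

Hölder's inequality then gives $\mathrm E\|e_n\|_\infty^4=O(n^{-19/10})$. So $\sum_nn^{4/5}\mathrm E_f\|e_n\|_\infty^4$ has finite prior mean, and (A3) holds for almost every $f$. ∎

**Proof of Proposition 4.6.** We replicate more often near the threshold, as in adaptive nested simulation (Broadie et al., 2011; Giles and Haji-Ali, 2019). The procedure proposes the classification given by $f$. Let $f_*$ be the actual response, and put $u=|f-h|$ and $\rho=\epsilon/(2GM)$. By (5), the proposal has loss at most $\epsilon$ unless the set

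$$
\Omega=\{u>\rho,\ \mathbf 1[f_*\le h]\ne\mathbf 1[f\le h]\}
$$

has volume greater than $\epsilon/(2G)$.

In round $k\ge1$, draw $n=\lceil4G\epsilon^{-1}\log(2^k/\delta)\rceil$ uniform inputs. At each one with $u>\rho$, average $\lceil2\sigma^2u^{-2}\log(2n)\rceil$ tests. Accept if every average lies strictly on the same side of $h$ as $f$.

An input in $\Omega$ causes rejection with probability at least $1/2$. A wrong proposal is therefore accepted with probability at most $(1-\epsilon/(4G))^n\le2^{-k}\delta$, so the procedure is valid.

If $f_*=f$, the Gaussian tail bound shows that each round accepts with probability at least $1/2$. By (5), $\int_{\{u>\rho\}}u^{-2}ds\le2M/\rho$, so a round costs $O(n\epsilon^{-1}\log(2n))$ in expectation. Summing over the rounds gives $O(\epsilon^{-2}\log(1/\epsilon))$. ∎
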